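# The Tracy–Widom law for sample covariance matrices with Ising entries on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample covariance matrix of a centered $p\times n$ data matrix whose entries are spins of an Ising model, for $p/n\to y\in(0,\infty)$. The interaction graph is arbitrary, and so is the assignment of spins to entries. We assume that the total interaction at each spin is bounded, and that the susceptibilities of all orders are bounded, with controlled growth in the order. The latter holds for every ferromagnet with bounded zero-field susceptibility, for every ferromagnet in a uniformly positive field, in Dobrushin's regime, and for the plus state on $\mathbb Z^d$ away from the critical point. We show that the spectral distribution is asymptotically determined by the covariances and that there are no outliers away from zero. If the right edge is regular, which is a condition on the covariances alone, the largest eigenvalue has Tracy–Widom fluctuations. For sufficiently weak couplings and fields this holds on every graph and for every assignment. The proofs use Grothendieck's inequality and a substitute for de Finetti's theorem that is valid at all temperatures.

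## 1. Introduction and Preliminaries

Whether a large data set contains a signal is often decided by its first principal component. This requires the distribution of the largest sample eigenvalue when only noise is present. For independent noise, that distribution is the Tracy–Widom law. In practice the noise may be dependent across both covariates and observations, and one would like to know how much dependence the law tolerates. Spin systems are a natural test, since all entries interact and the dependence is nonlinear.

For a real random $p\times n$ matrix $X_n$ we set
$$Y_n=X_n-\mathbb EX_n,\qquad V_n=\frac1nY_nY_n^T .$$
The empirical spectral distribution of $V_n$ is $F_{V_n}$, and its largest eigenvalue is $\lambda_1(V_n)$. Throughout,
$$n=n_p,\qquad p/n\to y\in(0,\infty)\quad\text{as }p\to\infty. \tag{1}$$

### 1.1. Background

For standardized i.i.d. entries with light tails, $F_{V_n}$ converges to the Marčenko–Pastur law $\mu^y$. The rescaled eigenvalue $\lambda_1(V_n)$ converges to the Tracy–Widom distribution $F_1$ [Jo, PY]. This extends to general population covariances with a regular edge [EK, LS, KY] and to separable covariances [Ya]. Some regularity is needed, since a spiked population produces other limits [BBP]. Recent work allows nonlinear dependence within the observations, which remain independent of each other [CL, A1, A2].

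Less is known when all entries are dependent. For stationary functions of an i.i.d. field, the limiting spectral distribution is that of the Gaussian field with the same covariances [BMP]. Outliers for related models are studied in [BDM]. Edge universality for correlated Hermitian matrices was proved in [AEKS]. There, correlations must be bounded by a high negative power of $n$ outside neighborhoods of fewer than $n^{1/2}$ entries. That paper also needs a lower bound on the variances, which the linearization of $V_n$ does not satisfy. Without any hypothesis, the covariances do not even determine the spectral distribution.

**Example 1.** Multiply the rows and columns of an $n\times n$ Hadamard matrix by independent uniform signs. The entries are centered and uncorrelated, but $V_n=I$.

Fleermann and Heiny [FH] filled $X_n$ with Curie–Weiss spins and obtained the Marčenko–Pastur law, rescaled at low temperature. Their proof uses that these spins are conditionally i.i.d., which is special to the complete graph. Matrices of planar Ising spins have been studied numerically, for instance in [SSM]. To our knowledge, the literature contains no result on the fluctuations of $\lambda_1(V_n)$ for Ising models on general graphs.

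### 1.2. Our model

Let $\mathcal I=[p]\times[n]$ be the set of positions in $X_n$.

**Definition 2.** An *Ising model* on a finite set $U$ has symmetric real couplings $J_{uv}$, with $J_{uu}=0$, and a field $g\in\mathbb R^U$. Its law is
$$\mathbb P(\sigma=x)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_ug_ux_u\Big),\qquad x\in\{\pm1\}^U.$$
Its *strength* is $\max_u(|g_u|+\sum_v|J_{uv}|)$. It is a *ferromagnet* if $J\ge0$. We call $X_n$ an *Ising matrix of strength at most $L$* if $X_n(e)=\sigma_{\pi(e)}$ for a model of strength at most $L$ and an injective *placement* $\pi:\mathcal I\to U$, or if the law of $X_n$ is a limit of such laws.

The model and the placement may depend on $p$ in any way. Limits are allowed in order to include infinite-volume states.

Let $\kappa_k(e_1,\dots,e_k)$ be the joint cumulants of the entries of $X_n$, viewed also as a symmetric $k$-linear form on $\mathbb C^{\mathcal I}$. For spins, $\kappa_k(\mathbf 1_e,h,\dots,h)$ is the $(k-1)$-th derivative of the magnetization at $e$ when the field $h$ is switched on.

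**Definition 3.** The matrices $X_n$ have *bounded susceptibilities* if they have moments of all orders and there is a constant $K\ge1$ such that, for all $p$, $k\ge2$, $e\in\mathcal I$ and $h_j\in\mathbb C^{\mathcal I}$,
$$|\kappa_k(\mathbf 1_e,h_2,\dots,h_k)|\le K_k\prod_{j=2}^k\|h_j\|_\infty,\qquad K_k=(Kk)^{Kk}. \tag{S}$$

This condition involves no distance on $\mathcal I$ and is invariant under all permutations of the entries.

The covariance matrix $\operatorname{Cov}=\kappa_2$ determines a candidate for the spectrum. For a $p\times n$ matrix $x$ put
$$H(x)=\frac1{\sqrt n}\begin{pmatrix}0&x\\x^T&0\end{pmatrix},\qquad\mathcal S[R]=\mathbb E\big[H(Y_n)\,R\,H(Y_n)\big].$$
For large $z$, the Dyson equation
$$Z(z)^{-1}+\mathcal S[Z(z)]=zI \tag{2}$$
has a unique solution with $Z(z)\sim z^{-1}I$. It is block diagonal, $Z=\operatorname{diag}(Z_1,Z_2)$, and
$$\frac1p\operatorname{Tr}Z_1(z)=\int\frac{z}{z^2-x}\,\mu_n(dx)$$
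for a compactly supported probability measure $\mu_n$ on $[0,\infty)$. Put $E_n=\max\operatorname{supp}\mu_n$. The function $Z$ extends analytically to $z>\sqrt{E_n}$, where it is positive definite and decreasing. These standard facts follow from the free model recalled in Section 3.

**Definition 4.** The edge is *regular* if $\limsup_{p\to\infty}\sup_{z>\sqrt{E_n}}\|Z(z)\|<\infty$.

This is the analogue of the condition that excludes spikes in [EK, LS].

**Objective and structure of this paper.** We want to show that (S) can take the place of independence and of spatial mixing at the spectral edge. Section 2 states the results. Sections 3 and 4 prove the two theorems, and Section 5 verifies their hypotheses.

**Notation.** We put $D=p+n$. The diagonal blocks of a $D\times D$ matrix $R$ are $R_1$ and $R_2$, and
$$\mathrm t_k(R)=n^{-1}\operatorname{Tr}R_k,\qquad\mathcal S_0[R]=\operatorname{diag}\big(\mathrm t_2(R)I_p,\ \mathrm t_1(R)I_n\big).$$
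The operator norm is $\|\cdot\|$, and the Schatten norms are $\|\cdot\|_{S_r}$. Positive constants $C,c$ do not depend on $p$. The symbol $\mathcal L$ denotes a quantity bounded by a fixed power of $\log n$. All three may change from line to line.

## 2. Main results

The first theorem does not require the entries to be spins.

**Theorem 5.** *Assume (1) and (S), and let the $X_n$ be defined on one probability space. Almost surely, the following hold.*

*(i) $\int f\,dF_{V_n}-\int f\,d\mu_n\to0$ for every bounded continuous $f$.*

*(ii) For every $\varepsilon>0$ and all large $p$, every eigenvalue of $V_n$ lies within $\varepsilon$ of $\operatorname{supp}\mu_n\cup\{0\}$.*

**Theorem 6.** *Assume (1). Let $X_n$ be Ising matrices of bounded strength that satisfy (S) and have a regular edge. For large $p$, the measure $\mu_n$ has a density near $E_n$, and*
$$\frac pn\,\frac{d\mu_n}{dx}\sim\frac1\pi\gamma_n^{3/2}\sqrt{E_n-x}\qquad\text{as }x\uparrow E_n, \tag{3}$$
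*with $\gamma_n$ bounded away from $0$ and $\infty$. Moreover,*
$$\lim_{p\to\infty}\mathbb P\big(\gamma_nn^{2/3}(\lambda_1(V_n)-E_n)\le x\big)=F_1(x),\qquad x\in\mathbb R. \tag{4}$$

Thus the centering and the scaling depend only on the two-point function. The next two propositions give sufficient conditions for the hypotheses.

**Proposition 7.** *An Ising matrix satisfies (S), for every placement, if the underlying models satisfy one of the following conditions with constants independent of $p$.*

*(a) $J\ge0$ and $\max_u\sum_v\mathbb E_0[\sigma_u\sigma_v]\le\chi$, where $\mathbb E_0$ refers to the same couplings in zero field.*

*(b) $J\ge0$ and $g_u\ge g_0>0$ for all $u$.*

*(c) $\max_u\sum_v|J_{uv}|\le\alpha<1$.*

*(d) The spins are taken from the plus state of the nearest-neighbor ferromagnet on $\mathbb Z^d$, $d\ge2$, with coupling $\beta>0$ and constant field $g\ge0$, where $(\beta,g)\ne(\beta_c,0)$.*

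Case (a) includes long-range interactions and graphs of exponential growth. Case (b) places no restriction on the temperature.

**Proposition 8.** *Assume (1), and let $X_n$ be Ising matrices of bounded strength satisfying (S). The edge is regular in each of the following cases.*

*(a) $\|\operatorname{Cov}-I\|\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $y$.*

*(b) The matrices are white: $\|\mathbb EV_n-vI\|\to0$ and $\|p^{-1}\mathbb EY_n^TY_n-vI\|\to0$ for a constant $v$. In this case $\mu_n$ converges to $\mu^y$ dilated by $v$, and*
$$E_n\to v(1+\sqrt y)^2,\qquad\gamma_n\to v^{-1}y^{1/6}(1+\sqrt y)^{-4/3}.$$

*(c) $\operatorname{Cov}(X_n(i,j),X_n(i',j'))=r(i-i',j-j')$ for a fixed covariance function $r$ on $\mathbb Z^2$ with $\sum_{k,l}(1+|k|+|l|)|r(k,l)|<\infty$.*

**Corollary 9.** *Assume (1).*

*(i) There is $L_0=L_0(y)>0$ such that (4) holds for all Ising matrices of strength at most $L_0$.*

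*(ii) Consider zero-field ferromagnets on arbitrary finite graphs, with bounded strength and bounded $\chi$. For every white sequence of placements, $F_{V_n}\to\mu^y$ almost surely and (4) holds. Whiteness holds outside a vanishing fraction of all placements.*

*(iii) Let $X_n(i,j)=\sigma_{(i,j)}$ for the plus state on $\mathbb Z^2$ with $\beta>0$ and $g\ge0$. If $(\beta,g)\neq(\beta_c,0)$, then $E_n$ is bounded and (4) holds. If $(\beta,g)=(\beta_c,0)$, then $\lambda_1(V_n)\to\infty$ almost surely.*

**Remark 10.** We do not treat the case $y=0$, which is included in [FH]. The Curie–Weiss model satisfies (S) exactly when $\beta<1$. We also make no claim about fluctuations at an irregular edge.

The following lemma replaces the conditional independence used in [FH]. It requires no assumption on correlations. We write $\circ$ for the entrywise product.

**Lemma 11.** *For every $L$ there is $\rho_0<1$ with the following property. If $X$ is an Ising matrix of strength at most $L$ and $\rho\in[\rho_0,1)$, then $X$ has the law of $T\circ\xi$. Here $T$ is a random sign matrix, and $\xi$ is independent of $T$ and has i.i.d. sign entries of mean $\rho$.*

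Given $T$, the matrix $X$ is a deterministic matrix plus independent noise of constant variance. This noise creates the Tracy–Widom fluctuations. About $T$ we then need only macroscopic information, which the proof of Theorem 5 supplies with precision $o(n^{-2/3})$. No local law for dependent entries is needed. Running a noise backwards is reminiscent of the reverse heat flow in [EPRSY]; here the inversion is exact.

## 3. Proof of Theorem 5

Let $\Gamma$ be a centered Gaussian matrix, independent of $Y_n$, with the same covariances. Write $H(\Gamma)=\sum_l\Gamma_lA_l$ with independent standard normal $\Gamma_l$. The free model is $H_{\rm free}=\sum_lA_l\otimes s_l$, where $(s_l)$ is a free semicircular family with trace $\tau$. Then
$$Z(z)=(\mathrm{id}\otimes\tau)(z-H_{\rm free})^{-1},\qquad\|H_{\rm free}\|^2=E_n .$$
Apart from $0$, the spectrum $\Sigma_n$ of $H_{\rm free}$ consists of the points $\pm\sqrt x$ with $x\in\operatorname{supp}\mu_n$.

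By (S), $\|\operatorname{Cov}\|\le K_2$. For block diagonal $R\ge0$, decomposing $R$ into rank-one matrices gives
$$\lambda_{\min}(\operatorname{Cov})\,\mathcal S_0[R]\le\mathcal S[R]\le\|\operatorname{Cov}\|\,\mathcal S_0[R]. \tag{5}$$
Hence the parameters of [BBvH] satisfy $\sigma\le C$ and $\sigma_*\le v\le Cn^{-1/2}$. Theorem 2.1, Corollary 2.9 and Lemma 2.4 (Lehner's formula) of that paper give, for large $p$,
$$\mathbb P\big(\operatorname{sp}H(\Gamma)\not\subset\Sigma_n+[-r,r]\big)\le e^{-cnr^2}\qquad(r\ge n^{-1/5}), \tag{6}$$
$$\big|\mathbb E\operatorname{Tr}f(H(\Gamma))-(\operatorname{Tr}\otimes\tau)f(H_{\rm free})\big|\le C\|f\|_{W^{6,1}}, \tag{7}$$
$$\|H_{\rm free}\|=\inf_{R>0}\lambda_{\max}\big(R^{-1}+\mathcal S[R]\big). \tag{8}$$
In particular $E_n\le C$.

We interpolate as Brailovskaya and van Handel [BvH] do for independent sums. Put $Y^t=\sqrt t\,Y_n+\sqrt{1-t}\,\Gamma$ and $H_t=H(Y^t)$. For an array $W$ on $\mathcal I^k$ write $\kappa_k[W]=\sum\kappa_k(e_1,\dots,e_k)W(e_1,\dots,e_k)$. For every polynomial $P$,
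$$\frac d{dt}\mathbb EP(Y^t)=\frac12\sum_{k\ge3}\frac{t^{k/2-1}}{(k-1)!}\,\mathbb E\,\kappa_k[\nabla^kP(Y^t)]. \tag{9}$$
Indeed, the cumulants of $Y^t$ are $\kappa_2$ and $t^{k/2}\kappa_k$ for $k\ge3$. So (9) holds for $P(x)=e^{\langle h,x\rangle}$ as an identity of formal power series in $h$.

### 3.1. Contracting a cumulant with matrices

For $e=(i,j)$ let $\Delta_e$ be the symmetric matrix with ones at $(i,p+j)$ and $(p+j,i)$ and zeros elsewhere. For $r\ge1$, a *cycle* is an expression $\operatorname{Tr}(B_1\Delta_{e_1}\cdots B_r\Delta_{e_r})$. A *chain* is a matrix entry $(B_0\Delta_{e_1}B_1\cdots\Delta_{e_r}B_r)_{ab}$.

**Lemma 12.** *Let $k\ge3$ and $c_k=C^kK_k$. Let $W$ be a product of cycles or of chains in which each of $e_1,\dots,e_k$ occurs once.*

*(i) For one cycle and $\sum_j1/r_j=1$, we have $|\kappa_k[W]|\le c_kD\prod_j\|B_j\|_{S_{r_j}}$.*

*(ii) For one cycle, $|\kappa_k[W]|\le c_kD\big(\sum_a\max_b|B_1(a,b)|\big)\prod_{j\ge2}\|B_j\|$.*

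*(iii) For any product of cycles, $|\kappa_k[W]|\le c_kD^2\prod\|B\|$.*

*(iv) For a product of $j$ chains, $|\kappa_k[W]|\le c_kD^{\min(k-j,2)/2}\prod\|B\|$.*

*In (iii) and (iv), the product runs over all matrices $B$ in $W$.*

*Proof.* Condition (S) implies
$$|\kappa_k(h_1,\dots,h_k)|\le K_k\min\big\{\|h_1\|_1\|h_2\|_\infty,\ \|h_1\|_2\|h_2\|_2\big\}\prod_{j\ge3}\|h_j\|_\infty. \tag{10}$$
The first bound is immediate. For the second, fix $h_3,\dots,h_k$. The remaining bilinear form is a symmetric matrix whose absolute row sums are controlled by (S), so Schur's test applies.

We use Grothendieck's inequality in its dual form [Pi]. Every matrix $B$ can be written as
$$B=\sum_l\alpha_l\,u_lv_l^T,\qquad\|u_l\|_\infty,\|v_l\|_\infty\le1,\qquad\sum_l|\alpha_l|\le2\|B\|. \tag{11}$$
By multilinearity, each matrix that we estimate in operator norm may be replaced by one such $uv^T$. Once all matrices have rank one, $\kappa_k[W]=\kappa_k(h_1,\dots,h_k)$. Each $h_j$ has the form $h(e)=v^T\Delta_eu$, where $v$ and $u$ are the vectors adjacent to $\Delta_{e_j}$. Such an $h$ satisfies $\|h\|_r\le2\|v\|_r\|u\|_r$ for $r=1,2,\infty$.

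For (iii), we have $\|h_1\|_1\le2D^2$, and we apply (10).

For (ii), expand $B_1$ into its rows. One of the vectors is then a coordinate vector, and the adjacent $h$ has $\|h\|_1\le2D$.

For (i), first take $r_1=1$ and all other $r_j=\infty$. By the singular value decomposition we may assume $B_1=uv^T$ with Euclidean unit vectors. The two adjacent $h$'s have $\|h\|_2\le2\sqrt D$, and (10) gives the claim. The same holds with any other index in place of $1$. The general case follows by multilinear complex interpolation [BL, Theorem 4.4.1].

For (iv), normalize the outer matrices of each chain, so that they contribute vectors of Euclidean norm at most one. Apply (11) to the inner matrices. A chain with one $\Delta$ gives an $h$ with $\|h\|_2\le2$. A longer chain gives two $h$'s with $\|h\|_2\le2\sqrt D$. Since $k\ge3$, there are at least two chains with one $\Delta$ if $k=j$. If $k=j+1$, there is at least one such chain and one longer chain. Now apply (10). ∎

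Below we always have $k\le C\log^3n$, so $c_k\le\mathcal L^k$.

### 3.2. The support of the spectrum

Let $q\le\log^3n$ and $u(t)=\mathbb E\operatorname{Tr}H_t^{2q}$. The $k$-th derivative of $\operatorname{Tr}H^{2q}$ is $n^{-k/2}$ times a sum of at most $(2q)^k$ cycles, with $B_j=H^{d_j}$ and $\sum d_j=2q-k$. By Lemma 12(i), each cycle contributes at most
$$c_kD\operatorname{Tr}|H|^{2q-k}\le c_kD(D+\operatorname{Tr}H^{2q}).$$
Thus (9) gives
$$|u'|\le\sum_{k\ge3}\mathcal L^kn^{1-k/2}(D+u)=o(1)(D+u).$$
By (6), $u(0)\le DC^{2q}$. Hence there is a constant $R_0\ge\sqrt{E_n}+1$ such that, uniformly in $t$,
$$\mathbb E\|H_t\|^r\le R_0^r\quad(1\le r\le\log^3n),\qquad\mathbb P(\|H_t\|>R_0)\le e^{-\log^3n}. \tag{12}$$

Next fix a polynomial $Q$ with $Q\ge1$ on $\mathbb R$. Let $q=\lfloor\log^2n\rfloor$ and $w(t)=\mathbb E\operatorname{Tr}Q(H_t)^q$. A $k$-th derivative acts on at most $k$ of the $q$ factors $Q(H)$. Expanding those factors into monomials, we obtain at most $(Cq)^k$ cycles with coefficients at most $C^kn^{-k/2}$. In these cycles,
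$$B_j=H^{a_j}Q(H)^{d_j},\qquad\sum a_j\le k\deg Q,\qquad\sum d_j\le q.$$
Since $Q\ge1$, Lemma 12(i) bounds each cycle by $c_kD(1+\|H\|)^{k\deg Q}\operatorname{Tr}Q(H)^q$. The event $\|H_t\|>R_0$ contributes $o(1)$, by (12) and the Cauchy–Schwarz inequality. Therefore $|w'|\le o(1)(1+w)$, and $w(t)\le2w(0)+1$.

Fix $\varepsilon\in(0,1)$. Choose $Q$ with $Q\le2$ within distance $\varepsilon/2$ of $\Sigma_n$, and $Q\ge4$ at the points of $[-R_0,R_0]$ farther than $\varepsilon$ from $\Sigma_n$. By the Weierstrass theorem and compactness in the Hausdorff metric, finitely many polynomials serve for all $p$. Then (6) gives $w(0)\le D2^q+1$. By Markov's inequality and (12),
$$\mathbb P\big(\operatorname{sp}H_t\not\subset\Sigma_n+[-\varepsilon,\varepsilon]\big)\le e^{-c\log^2n},\qquad t\in[0,1]. \tag{13}$$
For $t=1$, the Borel–Cantelli lemma proves part (ii).

### 3.3. The moments

Put $\lambda=\sqrt{E_n}+\varepsilon$ and $\tilde H_t=H_t/\lambda$. Let $d\le C_0\log n$, where $C_0$ is any constant. By (12) and (13), the variable $\Theta=\max(1,\|\tilde H_t\|)^d$ has bounded moments of every fixed order.

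*Odd powers.* Let $d$ be odd, $f=(\tilde H_t^d)_{ab}$ and $u(t)=\mathbb Ef^4$. At $t=0$, the variable $f$ is centered by symmetry. Its gradient in the variables $\Gamma_l$ has length at most $Cd\,n^{-1/2}\Theta$. The Gaussian Poincaré inequality in $L^4$ gives $u(0)^{1/4}\le\mathcal Ln^{-1/2}$.

The $k$-th derivative of $f^4$ is a sum of at most $(4d)^k$ terms. Each is $(\lambda\sqrt n)^{-k}f^{4-j}$ times a product of $j$ chains, with $1\le j\le4$. We have
$$n^{-k/2}D^{\min(k-j,2)/2}\le Cn^{-j/2}n^{-(k-6)_+/2}.$$
So Lemma 12(iv) and Hölder's inequality give
$$|u'|\le\mathcal L\sum_{j=1}^4n^{-j/2}u^{1-j/4}\le\mathcal Ln^{-1/2}(u+n^{-2})^{3/4}.$$
Integrating, we obtain
$$\|(\tilde H_t^d)_{ab}\|_{L^4}\le\mathcal Ln^{-1/2}\qquad(d\text{ odd}). \tag{14}$$

*Even powers.* Let $d$ be even, $F=\operatorname{Tr}\tilde H_t^d-\mathbb E\operatorname{Tr}\tilde H_0^d$ and $w(t)=\mathbb EF^2$. The Poincaré inequality gives $w(0)\le\mathcal L$. In (9) there are three kinds of terms.

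- If both factors $F$ are differentiated, Lemma 12(iii) bounds the total by $\mathcal Ln^{1/2}$.
- If all $k\ge4$ derivatives act on one factor, Lemma 12(iii) bounds the total by $\mathcal L\sqrt w$.
- If $k=3$ and all derivatives act on one factor, we get cycles in three powers of $\tilde H_t$ whose exponents add up to $d-3$. One exponent $d_1$ is odd. By (14), $\|\max_b|(\tilde H_t^{d_1})_{ab}|\|_{L^4}\le\mathcal Ln^{-1/4}$. Lemma 12(ii) then bounds the total by $\mathcal Ln^{-3/2}D^2n^{-1/4}\sqrt w\le\mathcal Ln^{1/4}\sqrt w$.

Hence $|w'|\le\mathcal L(n^{1/2}+n^{1/4}\sqrt w)$, and $w(1)\le\mathcal Ln^{1/2}$.

Now apply (7) to $(x/\lambda)^d$ times a smooth cutoff that is supported in $[-\lambda,\lambda]$ and equals one for $|x|\le\lambda-\varepsilon/2$. By (6) the cutoff causes a negligible error. Altogether, for $1\le l\le C_0\log n$,
$$\Big\|\frac1p\operatorname{Tr}V_n^l-\int x^l\,d\mu_n\Big\|_{L^2}\le\mathcal Ln^{-3/4}\big(\sqrt{E_n}+\varepsilon\big)^{2l}. \tag{15}$$
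For fixed $l$ the squares of these bounds are summable in $p$. Together with part (ii), this proves part (i). ∎

We record a consequence. Expand the resolvent in a geometric series, truncate it after $C_0\log n$ terms, and use (13) and (15). For every fixed $\varepsilon>0$, with probability $1-o(1)$,
$$\lambda_1(V_n)\le E_n+\frac\varepsilon2,\qquad\sup_{\zeta\in\mathbb C,\ |\zeta|\ge E_n+\varepsilon}\Big|\int\frac{(F_{V_n}-\mu_n)(dx)}{\zeta-x}\Big|\le n^{-0.7}. \tag{16}$$

## 4. Proof of Theorem 6

### 4.1. Extracting independent noise

*Proof of Lemma 11.* The conclusion passes to marginals and to limits, so consider a model $\sigma$ on a finite set $U$. Define
$$\nu(x)=\mathbb E\prod_{u\in U}\frac{1+\sigma_ux_u/\rho}2,\qquad x\in\{\pm1\}^U.$$
For every $S\subset U$ we have $\sum_x\nu(x)\prod_{u\in S}x_u=\rho^{-|S|}\,\mathbb E\prod_{u\in S}\sigma_u$. It therefore suffices to show $\nu\ge0$, and then to let $T$ have law $\nu$.

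Fix $x$ and sum over the set $S$ on which $\sigma$ differs from $x$. This shows that $\nu(x)$ is a positive multiple of $\Xi_U(z)$, where
$$\Xi_\Lambda(z)=\sum_{S\subset\Lambda}\prod_{u\in S}z_u\prod_{\{u,v\}\subset S}e^{w_{uv}},\qquad w_{uv}=4J_{uv}x_ux_v,$$
$$z_u=-\frac{1-\rho}{1+\rho}\exp\Big(-2x_u\Big(g_u+\sum_vJ_{uv}x_v\Big)\Big).$$
This is a lattice gas at small activity, as in [GM]. We prove its positivity directly.

Call a real vector $z$ *admissible for* $\Lambda$ if $|z_u|\le\frac12\exp(-4L-\sum_{v\in\Lambda}|w_{uv}|)$ for all $u\in\Lambda$. We claim that then $\Xi_\Lambda(z)>0$ and $|z_u\partial_u\log\Xi_\Lambda(z)|\le1$ for $u\in\Lambda$. We use induction on $|\Lambda|$ and the identity
$$\Xi_\Lambda(z)=\Xi_{\Lambda\setminus u}(z)+z_u\,\Xi_{\Lambda\setminus u}\big((z_ve^{w_{uv}})_v\big).$$
For $t\in[0,1]$, the vector $(z_ve^{tw_{uv}})_v$ is admissible for $\Lambda\setminus u$. Along this path, $\log\Xi_{\Lambda\setminus u}$ changes by at most $\sum_v|w_{uv}|\le4L$. Hence $\Xi_\Lambda=\Xi_{\Lambda\setminus u}(1+r)$ with $|r|\le\frac12$, and $z_u\partial_u\log\Xi_\Lambda=r/(1+r)$. This proves the claim.

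Our vector $z$ is admissible for $U$ as soon as $(1-\rho)/(1+\rho)\le\frac12e^{-10L}$. ∎

Fix $\rho\in(\rho_0,1)$, put $s=1-\rho^2$, and realize $X_n=T\circ\xi$. Then $\operatorname{Cov}=\rho^2\operatorname{Cov}(T)+sI$. The same identity for $\rho_0$ gives
$$\operatorname{Cov}\ge(1-\rho_0^2)I>sI. \tag{17}$$

**Lemma 13.** *Let $\xi'$ be independent of $T$, with i.i.d. entries from a fixed bounded law. If $X_n$ satisfies (S), then so does $T\circ\xi'$, with another constant $K$.*

*Proof.* For small $h\in\mathbb C$ we have $\mathbb E[e^{hT_e\xi'_e}\mid T]=a(h)(1+b(h)T_e)$, with $a,b$ analytic, $a(0)=1$ and $b(0)=0$. Moreover, $\mathbb E\prod_e(1+b_eT_e)=\mathbb E\prod_e(1+b_eX_n(e)/\rho)$. Put $\varphi=\operatorname{artanh}(b/\rho)$ and $\psi=\log a-\log\cosh\varphi$. Near $h=0$,
$$\log\mathbb Ee^{\langle h,T\circ\xi'\rangle}=\sum_e\psi(h_e)+\log\mathbb E\exp\Big(\sum_e\varphi(h_e)X_n(e)\Big).$$
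Differentiate at $0$ in the directions $h_1=\mathbf 1_e,h_2,\dots,h_k$. The first term gives $\psi^{(k)}(0)\prod_{j\ge2}h_j(e)$. The second gives a sum over the at most $k^k$ partitions of $[k]$. Each summand is a cumulant of $X_n$ with one argument $\varphi^{(|B|)}(0)\prod_{j\in B}h_j$ for each block $B$. The argument of the block containing $1$ is a multiple of $\mathbf 1_e$. Now use (S), $|\kappa_1(e)|\le1$, and Cauchy's bounds $|\varphi^{(r)}(0)|,|\psi^{(r)}(0)|\le C^rr!$. ∎

### 4.2. The deterministic edge

In this subsection $s>0$ is any fixed number. For a compactly supported probability measure $\nu$ on $[0,\infty)$ put
$$m_1(\zeta)=\frac pn\int\frac{\nu(dx)}{\zeta-x},\qquad m_2(\zeta)=m_1(\zeta)+\frac{1-p/n}\zeta,\qquad\Phi(\zeta)=\zeta(1+sm_1)(1+sm_2).$$
For $|\zeta|>\max\operatorname{supp}\nu$ we have $\Phi(\zeta)=\zeta+\sum_{k\ge1}\psi_k\zeta^{1-k}$, with $\psi_k\ge0$ and $\psi_2\ge s^2p/n$. So $\Phi$ is strictly convex to the right of the support.

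We say that $(\nu,s)$ has a *gap* $c_0>0$ if $\Phi$ has a real critical point $\zeta_+\ge\max\operatorname{supp}\nu+c_0$. We then put
$$E(\nu,s)=\Phi(\zeta_+),\qquad\gamma(\nu,s)^3=\frac{2\,m_1'(\zeta_+)^2}{(1+sm_1(\zeta_+))^4\,\Phi''(\zeta_+)}. \tag{18}$$
If the support is bounded and $c_0$ is fixed, then $\zeta_+$, $\Phi''(\zeta_+)$ and $\gamma(\nu,s)$ are of order one.

In the variable $x=1/\zeta$, the equation $\Phi(\zeta)=z^2$ reads $x=z^{-2}(1+\sum_k\psi_kx^k)$. Iteration from $x=0$ gives a solution that is a power series in $z^{-2}$ with nonnegative coefficients. If there is a gap, this series equals $1/\zeta_+$ at $z^2=E(\nu,s)$. We thus obtain a continuous solution $\zeta(z)$ on $|z|^2\ge E(\nu,s)$, with
$$|\zeta(z)|\ge\zeta(|z|)\ge\zeta_+ .$$

**Lemma 14.** *Assume (S) and $\operatorname{Cov}\ge sI$. Let $\nu_n$ be the measure that (2) associates with the covariance matrix $\operatorname{Cov}-sI$. The edge of $\mu_n$ is regular if and only if, for large $p$, the pairs $(\nu_n,s)$ have a gap independent of $p$. In that case $E_n=E(\nu_n,s)$, and (3) holds with $\gamma_n=\gamma(\nu_n,s)$.*

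*Proof.* Let $\mathcal S^s$ and $Z^s$ belong to $\operatorname{Cov}-sI$. On block diagonal matrices, $\mathcal S^s=\mathcal S-s\mathcal S_0$. For $z>\sqrt{E_n}$, equation (2) becomes
$$Z^{-1}+\mathcal S^s[Z]=\omega:=zI-s\mathcal S_0[Z]=\operatorname{diag}(\omega_1I,\omega_2I).$$
The numbers $\omega_1,\omega_2$ are positive and increase with $z$. Put $\zeta=\omega_1\omega_2$.

Multiplying $Z_1$ by $\sqrt{\omega_1/\omega_2}$ and $Z_2$ by $\sqrt{\omega_2/\omega_1}$ turns the right-hand side into $\sqrt\zeta\,I$. For large $z$, the rescaled matrix therefore equals $Z^s(\sqrt\zeta)$. Taking traces gives $\mathrm t_1(Z)=\omega_2m_1(\zeta)$ and $\mathrm t_2(Z)=\omega_1m_2(\zeta)$. Hence
$$z=\omega_2(1+sm_1)=\omega_1(1+sm_2),\qquad z^2=\Phi(\zeta),\qquad\frac pn\int\frac{\mu_n(dx)}{z^2-x}=\frac{m_1(\zeta)}{1+sm_1(\zeta)}. \tag{19}$$

Suppose there is a gap. The last expression in (19) continues analytically to $z^2>E(\nu_n,s)$. At that point it has a square-root singularity, since
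$$\zeta-\zeta_+\sim\sqrt{2(z^2-E(\nu_n,s))/\Phi''(\zeta_+)} .$$
Stieltjes inversion gives $E_n=E(\nu_n,s)$ and (3). The blocks of $Z(z)$ are bounded multiples of those of $Z^s(\sqrt\zeta)$, and these are bounded because $\zeta\ge\zeta_+$. So the edge is regular.

Conversely, suppose the edge is regular, and let $\sqrt{E_n}<z\le\sqrt{E_n}+1$. By (2), $Z\ge z^{-1}I$, so $cI\le Z\le CI$. The matrix $R=-Z'(z)\ge0$ satisfies
$$R=Z(I+\mathcal S[R])Z. \tag{20}$$
By (5), $R_1$ is comparable to $(1+\mathrm t_2(R))I$, and $R_2$ is comparable to $(1+\mathrm t_1(R))I$. Taking traces shows that these two factors are comparable. Hence $\hat R=R/\|R\|\ge cI$. For a small constant $\delta>0$, equation (20) gives
$$(Z+\delta\hat R)^{-1}+\mathcal S^s[Z+\delta\hat R]=\omega-\delta\big(\|R\|^{-1}I+s\mathcal S_0[\hat R]\big)+O(\delta^2)\le\omega-cI.$$
Rescaling the blocks as above and applying (8), we obtain
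$$\max\operatorname{supp}\nu_n\le(\omega_1-c)(\omega_2-c)\le\zeta-c^2 .$$

So (19) holds for all $z>\sqrt{E_n}$, by analytic continuation. As $z\downarrow\sqrt{E_n}$, the number $\zeta$ decreases to some $\zeta_*\ge\max\operatorname{supp}\nu_n+c^2$ with $\Phi'(\zeta_*)\ge0$. If $\Phi'(\zeta_*)>0$, then (19) would continue the Stieltjes transform of $\mu_n$ analytically, with real values, across $E_n\in\operatorname{supp}\mu_n$. This is impossible, so $\zeta_*$ is a critical point. ∎

### 4.3. A deterministic matrix plus independent noise

In this subsection $A$ is a deterministic $p\times n$ matrix with $\|A\|\le C$, and $(F_{AA^T},s)$ has a gap $c_0$ independent of $p$. Put $\lambda_+^2=E(F_{AA^T},s)$. A *noise matrix* $W$ has independent centered entries of variance $s/n$, with $\mathbb E|\sqrt nW_e|^r\le C_r$ for all $r$.

For Gaussian $W$ we may assume that $A$ is diagonal. Theorem 2.1 of Zhang and Pan [ZP] then states that
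$$\gamma(F_{AA^T},s)\,n^{2/3}\big(\|A+W\|^2-\lambda_+^2\big)\xrightarrow{d}F_1. \tag{21}$$
It is stated there for $s=1$ and $p\le n$, to which one reduces by scaling and transposition. Their Assumption 3 is our gap. Their constant (2.13) equals that in (18), as one checks using $\Phi'(\zeta_+)=0$.

Our noise is not Gaussian and our $A$ is not diagonal, so we need a comparison argument. Let $\mathbf A=H(\sqrt nA)$, $\mathbf W=H(\sqrt nW)$ and $G(z)=(z-\mathbf A-\mathbf W)^{-1}$. We write $a\prec b$ if $\mathbb P(|a|>n^\delta b)\le n^{-r}$ for all $\delta,r>0$ and large $p$. For a matrix, $B=O_\prec(b)$ means that $\langle v,Bw\rangle\prec b$ uniformly in deterministic unit vectors $v,w$.

**Lemma 15.** *Fix a small $\varepsilon>0$. Put $\ell=n^{-2/3+\varepsilon}$ and $z_0=\lambda_++i\ell$. Then $G_{ab}(z_0)\prec1$ and $\operatorname{Im}G_{aa}(z_0)\prec\sqrt\ell$, uniformly in $a,b$.*

*Proof.* Let $z=\lambda_++i\eta$ with $\ell\le\eta\le\eta_0$, where $\eta_0$ is a large constant.

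*Step 1: the deterministic approximation.* For $\zeta=\zeta(z)$ we have
$$|\zeta-\zeta_+|\le C\sqrt\eta,\qquad|\Phi'(\zeta)|\ge c\sqrt\eta. \tag{22}$$
For small $\eta$, this follows from continuity and Taylor expansion at the nondegenerate critical point $\zeta_+$. For other $\eta$, use $|\zeta|\ge\zeta(|z|)\ge\zeta_++c$ and $|\Phi'(\zeta)|\ge\Phi'(|\zeta|)$.

For $\omega=\operatorname{diag}(\omega_1I,\omega_2I)$ put $M_\omega=(\omega-\mathbf A)^{-1}$. Then $\mathrm t_1(M_\omega)=\omega_2m_1(\omega_1\omega_2)$ and $\mathrm t_2(M_\omega)=\omega_1m_2(\omega_1\omega_2)$. The map $\omega\mapsto M_\omega$ is bounded and Lipschitz on
$$\Omega=\{|\omega_1|,|\omega_2|\le2\eta_0,\ |\omega_1\omega_2|\ge\zeta_+-c_0/2\}.$$
Define $\omega(z)$ by the first equations in (19), with $\zeta=\zeta(z)$. It lies in $\Omega$, at distance at least $c$ from the boundary. The matrix $M_+=M_{\omega(\lambda_+)}$ is real, and (22) gives $\|M_{\omega(z)}-M_+\|\le C\sqrt\eta$.

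*Step 2: stability.* Let $R(\eta)$ be continuous on $[\eta_1,\eta_0]$ with $\|R(\eta)\|\le1/\eta$, and put $\hat\omega=zI-s\mathcal S_0[R]$. Suppose that $\delta_n\to0$ and
$$\|\mathcal S_0[R-M_{\hat\omega}]\|\le\delta_n\eta\qquad\text{whenever }\hat\omega\in\Omega. \tag{23}$$
We claim that $\|\hat\omega-\omega(z)\|\le C\delta_n\sqrt\eta$ on the whole interval.

At $\eta=\eta_0$ this holds because $\omega\mapsto zI-s\mathcal S_0[M_\omega]$ is a contraction on $\|\omega-zI\|\le1$. Now suppose that $\|\hat\omega-\omega(z)\|\le c$, and put $\hat\zeta=\hat\omega_1\hat\omega_2$. By (23),
$$z=\hat\omega_2(1+sm_1(\hat\zeta))+O(\delta_n\eta)=\hat\omega_1(1+sm_2(\hat\zeta))+O(\delta_n\eta).$$
The factors $1+sm_k(\zeta)$ are bounded, and their product is $z^2/\zeta$, so they are also bounded away from zero. It follows that
$$\|\hat\omega-\omega(z)\|\le C(|\hat\zeta-\zeta|+\delta_n\eta),\qquad\Phi(\hat\zeta)-\Phi(\zeta)=O(\delta_n\eta).$$
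By (22), $\sqrt\eta\,|\hat\zeta-\zeta|\le C(|\hat\zeta-\zeta|^2+\delta_n\eta)$. So $|\hat\zeta-\zeta|$ is either at most $C\delta_n\sqrt\eta$ or at least $c\sqrt\eta$. By continuity the first alternative persists, which proves the claim.

*Step 3: the probabilistic input.* We have $\mathbb E[\mathbf WR\mathbf W]=s\mathcal S_0[R]+\frac snR^\circ$, where $R^\circ$ is the transpose of $R$ with its diagonal blocks deleted. Put
$$\Pi(R)=I-\big(z-\mathbf A-\mathbb E[\mathbf WR\mathbf W]\big)R .$$
For $\hat\omega=zI-s\mathcal S_0[R]\in\Omega$, this can be rewritten as
$$R=M_{\hat\omega}-M_{\hat\omega}\Big(\Pi(R)-\frac snR^\circ R\Big). \tag{24}$$
Let $\widetilde M$ be the unique solution of $\Pi(\widetilde M)=0$ with $\operatorname{Im}\widetilde M\le0$. It is continuous in $\eta$ and satisfies $\|\widetilde M\|\le1/\eta\le n^{2/3}$. When its $\hat\omega$ lies in $\Omega$, (24) gives first $\|\widetilde M\|\le C$ and then $\|\widetilde M-M_{\hat\omega}\|\le C/n$. By Step 2, $\|\widetilde M-M_+\|\le C\sqrt\eta$ throughout.

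We use Theorem 1.5 of He, Knowles and Rosenthal [HKR]. It holds for any deterministic symmetric $\mathbf A$ and requires no lower bound on the variances. In our range of $z$ it states the following. Suppose $\|\widetilde M\|\le C$ and $G-\widetilde M=O_\prec(\phi)$, where $\phi\in[D^{-1},D^c]$ is deterministic and $c$ is small. Then, for deterministic $B$ with $\|B\|\le C$,
$$\Pi(G)=O_\prec(\Psi),\qquad\frac1D\operatorname{Tr}B\Pi(G)\prec\Psi^2,\qquad\Psi^2=(1+\phi)^6\,\frac{\|\operatorname{Im}\widetilde M\|+\phi+\eta}{D\eta}.$$

*Step 4: descending in $\eta$.* We show that $G-M_+=O_\prec(\sqrt\eta)$, which implies the lemma. This is trivial at $\eta_0$. Suppose it holds on $[\eta_1,\eta_0]$, and let $\delta\le\varepsilon/28$ be a small constant.

For real unit vectors $v$, Ward's identity reads $\|Gv\|^2=|\operatorname{Im}G_{vv}|/\eta$, and $\eta|\operatorname{Im}G_{vv}|$ increases with $\eta$. Integrating $\partial_\eta G=-iG^2$, we get $G-M_+=O_\prec(n^{2\delta}\sqrt\eta)$ for $\eta\ge\max(\ell,n^{-\delta}\eta_1)$. So we may take $\phi=n^{2\delta}\sqrt\eta$, and then
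$$\Psi^2\le Cn^{14\delta}(n\sqrt\eta)^{-1}\le Cn^{-\varepsilon}\eta .$$
By Ward's identity, also $n^{-1}G^\circ G=O_\prec(n^{-\varepsilon}\eta)$.

A polynomially fine net shows that the resulting bounds on $M_\omega(\Pi(G)-\frac snG^\circ G)$ hold simultaneously for all these $\eta$ and all $\omega\in\Omega$. By (24), condition (23) holds for $R=G$ with $\delta_n=n^{-\varepsilon/2}$, outside an event of superpolynomially small probability. Step 2 and (24) now give $G-M_+=O_\prec(\sqrt\eta)$ on the larger interval. After finitely many steps we reach $\ell$. ∎

The next lemma is a Green function comparison in the spirit of [EYY].

**Lemma 16.** *Let $W,W'$ be noise matrices with $\mathbb EW_e^3=\mathbb EW_e'^3$ for all $e$. Put $\ell'=n^{-2/3-\varepsilon}$ with $\varepsilon>0$ small. Uniformly in $|a-\lambda_+|\le Cn^{-2/3}$,*
$$\mathbb P(\|A+W\|\le a)\le\mathbb P(\|A+W'\|\le a+\ell')+o(1).$$

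*Proof.* Let $f$ be a smooth step from $0$ on $(-\infty,a]$ to $1$ on $[a+\ell',\infty)$, with $0\le f\le1$ and $|f^{(k)}|\le C_k\ell'^{-k}$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. Then
$$\mathbf 1_{\{\|A+W\|\le a\}}\le\vartheta\big(\operatorname{Tr}f(\mathbf A+\mathbf W)\big)\le\mathbf 1_{\{\|A+W\|\le a+\ell'\}}.$$

We replace the entries of $W$ by those of $W'$, one at a time. Lemma 15 applies uniformly to all intermediate matrices. By a resolvent expansion, its bounds persist uniformly when the current entry $e$ is set to any value $x$ with $|x|\le n^{-1/2+\varepsilon}$.

Let $\varphi$ be an almost analytic extension of $f'$, supported in $[a,a+\ell']\times[-\ell',\ell']$, with $|\bar\partial\varphi(z)|\le C\ell'^{-6}|\operatorname{Im}z|^4$. By the Helffer–Sjöstrand formula, $\partial_x^k\operatorname{Tr}f(\mathbf A+\mathbf W)$ is a constant multiple of
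$$\int\bar\partial\varphi(z)\Big(\operatorname{Tr}(G(z)\Delta_e)^k-\operatorname{Tr}(G(z_0)\Delta_e)^k\Big)\,d^2z .$$
Subtracting the constant is allowed because $\int\bar\partial\varphi=0$.

On the support of $\varphi$ we have $|z-z_0|\le2\ell$, and $|\lambda-z_0|\le3\ell|\lambda-z|/|\operatorname{Im}z|$ for all real $\lambda$. The spectral theorem therefore gives
$$|G_{uv}(z)-G_{uv}(z_0)|\le\frac{6\ell}{|\operatorname{Im}z|}\max_w|\operatorname{Im}G_{ww}(z_0)|\prec\frac{\ell^{3/2}}{|\operatorname{Im}z|}.$$
For $1\le k\le4$, the integral is thus $\prec\ell^{3/2}/\ell'\le n^{-1/3+3\varepsilon}$. The first four derivatives of $\vartheta(\operatorname{Tr}f)$ obey the same bound, and they are deterministically bounded by a power of $n$.

Expand to third order around $x=0$. Since three moments match, each replacement changes the expectation by at most $n^{-2-1/3+4\varepsilon}$. There are $pn$ replacements. ∎

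### 4.4. End of the proof

Let again $s=1-\rho^2$. We have $n^{-1/2}Y_n=A+W$, where
$$A=n^{-1/2}(\rho T-\mathbb EX_n),\qquad W_e=n^{-1/2}T_e(\xi_e-\rho).$$
Given $T$, the matrix $W$ is a noise matrix.

Choose a two-point law with mean $\rho$, variance $s/2$, and the same third central moment as $\xi_e$. Let $\xi'$ have i.i.d. entries with this law, and let $W^{\rm g}$ have i.i.d. centered Gaussian entries of variance $s/(2n)$. Both are independent of everything else. Put
$$W'_e=n^{-1/2}T_e(\xi'_e-\rho)+W^{\rm g}_e,\qquad A'=n^{-1/2}(T\circ\xi'-\mathbb EX_n).$$
Given $T$, the first three moments of $W$ and $W'$ agree. Moreover, $A+W'=A'+W^{\rm g}$.

By Lemma 13, the centered matrices $\sqrt nA$ and $\sqrt nA'$ satisfy (S). Their covariance matrices are $\operatorname{Cov}-sI$ and $\operatorname{Cov}-\frac s2I$. Lemma 14 applies with $s$ and with $s/2$, by (17). It proves (3), and it shows that both deterministic pairs have a gap and yield the same $E_n$ and $\gamma_n$.

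Now apply (16) to $\sqrt nA$ and to $\sqrt nA'$. With probability $1-o(1)$, the empirical functions $m_1$ and $\Phi$ differ from the deterministic ones by $O(n^{-0.7})$ on a fixed complex neighborhood of the critical point. The same holds for their derivatives, by Cauchy's formula. Since $\Phi''(\zeta_+)\ge c$, on this event the pairs $(F_{AA^T},s)$ and $(F_{A'A'^T},s/2)$ have a uniform gap. For both pairs,
$$E(\cdot,\cdot)=E_n+O(n^{-0.7}),\qquad\gamma(\cdot,\cdot)=\gamma_n+o(1).$$

Condition on $A'$ and apply (21), with $s/2$ in place of $s$. Since $n^{-0.7}=o(n^{-2/3})$, this gives
$$\gamma_nn^{2/3}\big(\|A+W'\|^2-E_n\big)\xrightarrow dF_1 .$$
Finally, condition on $T$ and apply Lemma 16 in both directions. As $F_1$ is continuous, the same limit holds for $\|A+W\|^2=\lambda_1(V_n)$. ∎

## 5. Verification of the hypotheses

### 5.1. Proof of Proposition 7

Condition (S) passes to marginals and limits. In cases (a)–(c) we deduce it from the absence of Lee–Yang zeros.

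Suppose that $\mathcal Z(h)=\mathbb Ee^{\langle h,\sigma\rangle}\ne0$ for $\|h\|_\infty<\delta\le1$, and put $f_u=\partial_u\log\mathcal Z$. For $\|h\|_\infty\le\delta/2$, the function
$$w\mapsto\mathcal Z(h+w\mathbf 1_u)=\mathcal Z(h)\big(\cosh w+f_u(h)\sinh w\big)$$
has no zero with $|w|<\delta/2$. Hence $|f_u(h)|\le C/\delta$. Cauchy's estimate for $f_u(\sum_{j\ge2}w_jh_j)$ gives (S).

In case (b) we may take $\delta=\min(g_0,1)$, by the Lee–Yang theorem [FV]. For (a) and (c) we show that $\delta=1/(8\chi^2)$ works, where $\chi=1/(1-\alpha)$ in case (c). Related zero-free regions were found by Ott [Ot] on $\mathbb Z^d$, and by Barvinok and Barvinok [BB] in case (c).

Let $\mathcal Z_\Lambda(g)$ be the partition function on $\Lambda\subset U$. For $u\in\Lambda$ write $\Lambda'=\Lambda\setminus u$ and $J_u=(J_{uv})_v$. Define the effective field $\theta_{\Lambda,u}$ by $\partial_u\log\mathcal Z_\Lambda=\tanh\theta_{\Lambda,u}$. Summing over $\sigma_u$ gives
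$$\mathcal Z_\Lambda(g)=e^{-g_u}\mathcal Z_{\Lambda'}(g-J_u)\big(1+e^{2\theta_{\Lambda,u}(g)}\big),$$
$$\theta_{\Lambda,u}(g)=g_u+\frac12\int_{-1}^1\sum_{v\in\Lambda'}J_{uv}\tanh\theta_{\Lambda',v}(g+tJ_u)\,dt. \tag{25}$$

We claim that for real $g$ there are numbers $\chi_{\Lambda,u}(g)\in[1,\chi]$ such that
$$1+\frac12\int_{-1}^1\sum_{v\in\Lambda'}|J_{uv}|\,\big(\chi_{\Lambda',v}\operatorname{sech}^2\theta_{\Lambda',v}\big)(g+tJ_u)\,dt\le\chi_{\Lambda,u}(g). \tag{26}$$
In case (c), take $\chi_{\Lambda,u}=\chi$. In case (a), take
$$\chi_{\Lambda,u}=\sum_v\partial_v\theta_{\Lambda,u}=\frac12\sum_{v\in\Lambda}\big(\mathbb E_{\Lambda,g}[\sigma_v\mid\sigma_u=1]-\mathbb E_{\Lambda,g}[\sigma_v\mid\sigma_u=-1]\big).$$
Differentiating (25) gives (26) with equality. Each difference in the sum is nonnegative by the FKG inequality. By the theorem of Ding, Song and Sun [DSS, Theorem 1.1], it is at most its value at $g=0$. That value is at most $2\mathbb E_0[\sigma_u\sigma_v]$, by Griffiths' inequality. This proves the claim.

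We now show by induction on $|\Lambda|$ that, for real $g$ and complex $\|h\|_\infty\le\delta$, we have $\mathcal Z_\Lambda(g+h)\ne0$ and
$$|\theta_{\Lambda,u}(g+h)-\theta_{\Lambda,u}(g)|\le2\delta\,\chi_{\Lambda,u}(g)\le\frac1{4\chi}.$$
For complex fields, $\theta$ is defined by (25). For real $a$ and $|w|\le\frac14$, the addition formula gives
$$|\tanh(a+w)-\tanh a|\le\operatorname{sech}^2a\;\frac{\tan|w|}{1-\tan|w|}\le\operatorname{sech}^2a\;|w|(1+2|w|).$$
By (25), (26) and the induction hypothesis, the change in $\theta_{\Lambda,u}$ is at most
$$\delta+2\delta\Big(1+\frac1{2\chi}\Big)(\chi_{\Lambda,u}-1)\le2\delta\chi_{\Lambda,u}.$$
In particular $|\operatorname{Im}\theta_{\Lambda,u}|\le\frac14$, so $1+e^{2\theta_{\Lambda,u}}\ne0$. This completes the induction.

In case (d) we have $\operatorname{Cov}(\sigma_u,\sigma_v)\le Ce^{-c|u-v|}$; see [DGR] and the earlier results collected there. We follow an argument of Lebowitz [Le]. The functions $\sum_{u\in S}\sigma_u\pm\prod_{u\in S}\sigma_u$ are increasing, also if $S$ has repeated elements. The FKG inequality therefore gives
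$$\Big|\operatorname{Cov}\Big(\prod_{u\in S}\sigma_u,\prod_{v\in S'}\sigma_v\Big)\Big|\le\sum_{u\in S,\,v\in S'}\operatorname{Cov}(\sigma_u,\sigma_v).$$
Any $k$ sites of diameter $r>0$ split into two groups at distance at least $r/k$. Their cumulant would vanish if the groups were independent. By the moment–cumulant formula, it is thus at most $Ck^{2k+2}e^{-cr/k}$ in absolute value. With one site fixed, there are at most $(2r+1)^{dk}$ choices of the others. Summing over $r\ge0$ gives (S). ∎

### 5.2. Proof of Proposition 8

(a) Apply Lemma 14 with $s=1-\varepsilon_0$. By (5) and (8), $\nu_n$ is supported in $[0,C\varepsilon_0]$, with $C$ depending only on $y$. For small $\varepsilon_0$ and large $p$, the convex function $\Phi$ is therefore close to $\zeta+1+y+y/\zeta$ on $[\sqrt y/2,2\sqrt y]$. So it has a critical point in this interval, and there is a gap.

(b) Take $s$ as in (17), so that $s<v$. Up to an error $o(1)$ in norm, $\mathcal S^s$ acts on matrices $\operatorname{diag}(aI,bI)$ as it does for i.i.d. entries of variance $v-s$. The recursion for the Taylor coefficients of $Z^s$ at infinity shows that $\nu_n$ converges to $\mu^y$ dilated by $v-s$. Inserting such matrices into (8) shows that the right endpoints of the supports converge as well.

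For the limit measure, $m_1'$ and hence $\Phi'$ tend to $-\infty$ at the right endpoint. So the limit pair has a gap, and so has $(\nu_n,s)$ for large $p$. By (18) and (19), the limits of $\mu_n$, $E_n$ and $\gamma_n$ are those for i.i.d. entries of variance $v$.

(c) Let $\sqrt{E_n}<z\le\sqrt{E_n}+1$ and $R=-Z'(z)$. By (5), (17) and (20),
$$\mathrm t_1(R)\ge s\,\mathrm t_2(R)\,\mathrm t_1(Z^2),\qquad\mathrm t_2(R)\ge s\,\mathrm t_1(R)\,\mathrm t_2(Z^2).$$
Since $Z\ge z^{-1}I$, it follows that $\operatorname{Tr}Z^2\le Cn$.

We have $Z_1=(z-B)^{-1}$, where $B$ is the Toeplitz matrix with coefficients
$$b(k)=\frac1n\sum_{j,j'}r(k,j-j')Z_2(j,j').$$
As $|b(k)|\le\mathrm t_2(Z)\sum_l|r(k,l)|$, we get $\sum_k|k||b(k)|\le C$.

Let $x$ maximize the symbol $\sum_kb(k)e^{ikx}$. The maximum is at least $\lambda_{\max}(B)$. Fix an integer $N$, and restrict the wave $(e^{-ijx})_j$ to $\lfloor p/N\rfloor$ disjoint intervals of length $N$. After normalization this gives orthonormal vectors $w$ with $w^*Bw\ge\lambda_{\max}(B)-C/N$. By Jensen's inequality,
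$$Cn\ge\operatorname{Tr}Z_1^2\ge\lfloor p/N\rfloor\big(\|Z_1\|^{-1}+C/N\big)^{-2}.$$
Hence $\|Z_1\|^{-1}\ge cN^{-1/2}-C/N$, which is positive for a large constant $N$. The same argument applies to $Z_2$. ∎

### 5.3. Proof of Corollary 9

(i) Let the strength be at most $L<1$. Then (S) holds by Proposition 7(c). By (25) and induction,
$$|\theta_{U,u}|\le L,\qquad\partial_u\theta_{U,u}=1,\qquad\sum_v|\partial_v\theta_{U,u}|\le\frac1{1-L}.$$
Since $\operatorname{Cov}(\sigma_u,\sigma_v)=\operatorname{sech}^2\theta_{U,u}\cdot\partial_v\theta_{U,u}$, we get $\|\operatorname{Cov}-I\|\le L^2+L/(1-L)$. For small $L$, Proposition 8(a) and Theorem 6 apply.

(ii) The first assertion follows from the two theorems and Propositions 7(a) and 8(b), with $v=1$. Now choose the placement uniformly at random. The squared covariance of two distinct entries has mean $O(\chi/(pn))$. For four distinct entries, a product of two covariances has mean $O(\chi^2/(pn)^2)$. So the squared Hilbert–Schmidt norm of $\mathbb EV_n-I$ has mean $O(1/n)$, and the same holds for $p^{-1}\mathbb EY_n^TY_n-I$. By Markov's inequality, both norms are at most $n^{-1/4}$ outside a fraction $O(n^{-1/2})$ of the placements.

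(iii) Away from the critical point, apply Propositions 7(d) and 8(c) and Theorem 6. At the critical point the state is centered and mixing, and $\mathbb E[\sigma_{(0,0)}\sigma_{(k,0)}]\ge ck^{-1/4}$ for $k\ge1$ [MW]. Test $V_n$ against the normalized indicator vector of $[N]$. By the ergodic theorem, almost surely,
$$\liminf_{p\to\infty}\lambda_1(V_n)\ge\frac1N\sum_{i,i'\le N}\mathbb E[\sigma_{(i,0)}\sigma_{(i',0)}]\ge cN^{3/4}.$$
Since $N$ is arbitrary, $\lambda_1(V_n)\to\infty$. ∎
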